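\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{A Sharp Stretching Threshold for Safe Bootstrap Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An estimation layer can report its uncertainty to an optimization layer as a list of $k$ bootstrap estimates surrounded by a Wasserstein ball. We ask whether this interface can guarantee the true constraints at a cost that depends only on the number $d$ of decision variables, as in scenario optimization. For the ordinary bootstrap it cannot: with $p$ regression parameters, linear programs in two variables already require a radius of order $\sqrt p$ standard errors or exponentially many resamples. We then stretch the resamples about their own mean by a factor $s$ and find a sharp transition. In the Gaussian model, a radius independent of $p$ and of the number of constraints exists if and only if $s\ge\sqrt{k+1}$. At the threshold, with zero radius, the worst-case probability of an unsafe decision is exactly $2^{-k}\sum_{j\le d}\binom kj$. For unknown sub-Gaussian noise and any design, the stretch needs only one further term, the sixth root of the sum of squared leverages, and this exponent is optimal.
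\end{abstract}
\end{frontmatter}

\section{Introduction}
In a layered control architecture, the layer that estimates a model must tell the layer that makes decisions how wrong the model may be. Summers and Kamgarpour \cite{SK} proposed a simple interface for this purpose. A regression layer produces $k$ bootstrap estimates of a parameter $\beta\in\R^p$, and an optimization layer enforces $m$ constraints on a decision $x\in\R^d$ over a Wasserstein ball around them. Their radius contains a term of order $k^{-1/p}$, the rate at which $k$ points approximate a distribution on $\R^p$. A safe decision, however, need not require a good approximation of a distribution. In scenario optimization \cite{CG,Cal}, the number of independent scenarios that a convex program needs is governed by $d$ alone, whatever $p$ and $m$ may be. Does this guarantee survive when the scenarios are bootstrap estimates and safety is judged at the true parameter?

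Existing results do not settle the question. Scenario theory, including recent bounds that are uniform in the number of criteria \cite{Gar}, controls violation under the distribution that generated the scenarios. Micheli and Lygeros \cite{ML} use bootstrapped models as scenarios, and their guarantee likewise refers to a fresh draw of the model. The true parameter is not such a draw, because all resamples share the error of the original estimate. Lam and Li \cite{LL} pass from a fitted model to the true one through a confidence region that grows with $p$, and the calibration in \cite{XSY} is asymptotic for a fixed problem. Thind et al.\ \cite{TSLY} show, in another setting, that coverage at random inputs does not control feasibility at an optimized decision. In the present setting, the standard finite-sample arguments give a margin of order $\sqrt p$ standard errors from a confidence ellipsoid, or $\sqrt{d+\ln m}$ from a union bound.

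We answer the question for a family of interfaces that stretch the resamples about their mean by a factor $s$. The method of \cite{SK} is the case $s=1$. Our contributions are as follows.
\begin{enumerate}
\item In the Gaussian model, we prove that safety uniformly in $p$ and $m$ is possible exactly when $s\ge\sqrt{k+1}$. At the threshold we compute the worst-case failure probability, and about $2d$ resamples suffice.
\item Below the threshold, we show that the residual bootstrap needs a radius of order $\sqrt p$ for every design and every noise law with four moments. With no stretch and no radius, the Gaussian bootstrap needs $k=m^{1+o(1)}$ resamples.
\item For unknown sub-Gaussian noise and an arbitrary design, we prove a finite-sample guarantee that is uniform in $m$. The stretch depends on the design only through $H^{1/6}$, where $H\le p$ is the sum of squared leverages. The exponent cannot be lowered.
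\end{enumerate}

Several ingredients have precedents. Amplified scenarios appear in \cite{NS}. At the threshold our scenarios coincide with Gaussian data thinning \cite{RY,NDGW}, and zero-sum Gaussian perturbations are used for cross-validation in \cite{LPS}. Turning independent symmetric estimates into a confidence statement is the idea of the HulC \cite{KBW}, which is related to Wendel's theorem \cite{Wen}. Once the scenarios are known to be independent, our upper bound at the threshold is essentially the bound of \cite{CG,Cal} at violation level $1/2$; we give a short direct proof. The failure below the threshold, the guarantee above it, and the non-Gaussian results need different arguments and are, to our knowledge, new.

Section 2 describes the interface. Section 3 states the threshold, and Section 4 treats unknown noise and the cost of safety. Section 5 evaluates the bounds in an example, and Section 6 concludes. All proofs are in the Appendix.

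\section{A Stretched Data and Decision-Making Interface}
\subsection{Regression and Resampling}
Let $y=X\beta+\ve$, where $X\in\R^{n\times p}$ is fixed with full column rank, and the $\ve_l$ are iid from a law $F$ with mean zero and variance $\sigma^2>0$. We reparametrize so that $X^TX=I$. Euclidean distance between parameters is then proportional to distance in standard errors, and the least squares error is
\[
\xi=\hat\beta-\beta=X^T\ve .
\]
The rows $X_l$ have leverages $h_l=\|X_l\|^2$, and we put $H=\sum_l h_l^2$. Always $p^2/n\le H\le p$, with $H=p^2/n$ for equal leverages. The \emph{one-way layout}, which estimates the means of $p$ groups of size $n/p$, is an example of the latter.

The bootstrap estimates are $\hat\beta^{*i}=\hat\beta+\zeta_i$ with $\zeta_i=X^T\ve^{*i}$, $i=1,\dots,k$. In the \emph{residual bootstrap} \cite{Fre,SK}, the entries of the $\ve^{*i}$ are drawn independently from the centered residuals. In the \emph{Gaussian bootstrap}, they are iid $N(0,1)$ and independent of the data. By the \emph{Gaussian model} we mean $F=N(0,1)$ together with the Gaussian bootstrap.

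Let $\bar\beta^*$ and $\bar\zeta$ denote averages over $i$. For a stretch $s\ge1$, the scenarios and their errors are
\begin{equation}\label{eq:Y}
\theta_i=\bar\beta^*+s(\hat\beta^{*i}-\bar\beta^*),\qquad
Y_i=\theta_i-\beta=\xi+\bar\zeta+s(\zeta_i-\bar\zeta).
\end{equation}

\subsection{Optimization over a Bootstrap Ambiguity Set}
A \emph{program} consists of a compact convex set $\mathcal X\subset\R^d$, a continuous convex objective $f$, and finitely many constraint functions
\[
g_j(x,\theta)=a_j(\theta)^Tx-b_j(\theta),\qquad j=1,\dots,m,
\]
with $a_j,b_j$ affine. Write $v_j(x)=\nabla_\theta g_j(x,\theta)$, which is affine in $x$. Following \cite{SK}, we require the conditional value at risk of each $g_j(x,\theta)$ at level $\gamma\in(0,1]$ to be nonpositive for every law of $\theta$ within $1$-Wasserstein distance $\epsilon$ of the empirical law of the $\theta_i$. Nonzero risk limits can be absorbed in $b_j$.

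Put $r=\epsilon/\gamma$, which we call the radius, and $\ell=\lceil\gamma k\rceil$. Let $\Lambda$ be the set of extreme points of
\[
\textstyle\{\lambda\in\R^k:\ 0\le\lambda_i\le 1/(\gamma k),\ \sum_i\lambda_i=1\}.
\]
These points are permutations of one another and have $\ell$ nonzero entries. With $\theta_\lambda=\sum_i\lambda_i\theta_i$, the robust problem is
\begin{equation}\label{eq:dro}
\begin{aligned}
&\underset{x\in\mathcal X}{\text{minimize}}&&f(x)\\
&\text{subject to}&&g_j(x,\theta_\lambda)+r\|v_j(x)\|\le0,\qquad j=1,\dots,m,\quad\lambda\in\Lambda .
\end{aligned}
\end{equation}
This reformulation is standard \cite{EK}. The maximum over $\Lambda$ is the empirical conditional value at risk. Transport can raise it by at most $r\|v_j(x)\|$, and moving the worst $\gamma$-fraction of the mass a distance $r$ along $v_j(x)$ does so. For $\ell=1$ and $r=0$, problem \eqref{eq:dro} is the usual scenario program.

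\subsection{Worst-Case Probability of an Unsafe Decision}
Order decisions lexicographically by $(f(x),x_1,\dots,x_d)$, and let $\hat x$ be the least feasible point of \eqref{eq:dro}. The outcome is \emph{unsafe} if \eqref{eq:dro} is feasible and $g_j(\hat x,\beta)>0$ for some $j$. For a given design, noise law and interface, define
\[
U_m=\sup P(\text{unsafe}),\qquad U=\sup_m U_m,
\]
where the first supremum is over programs with $d$ variables and at most $m$ constraints. The program is fixed before the data are drawn, and the probability covers both data and resampling. By translation, these quantities do not depend on $\beta$.

\section{A Sharp Threshold for the Stretch}
Let $Q(t)=P(N(0,1)>t)$ and $q=(d+1)\ell-1$. For the scenario program, $q=d$.

\begin{thm}[Stretching Threshold]\label{thm:main}
Consider the Gaussian model with $d\ge2$, and put $c=(k+1-s^2)/k$.
\begin{enumerate}[(a)]
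\item Let $s<\sqrt{k+1}$. If $r\le c\sqrt p/(4s)$, then
\[
U\ge1-2k^2\exp\Big(-\frac{c^2p}{128\,s^4}\Big).
\]
Conversely, if $k>q$, $t\ge0$ and $r\ge 2c\sqrt{qp}/s+2st$, then $U\le\binom kq\big(Q(t)+e^{-p/2}\big)$.
\item Let $s\ge\sqrt{k+1}$ and $k>q$. For every $p$ and every $r\ge0$,
\[
U\le\binom kq\,Q(r/s)^{k-q}.
\]
\item Let $s=\sqrt{k+1}$, $\ell=1$ and $r=0$. For every $p$,
\[
U\le 2^{-k}\sum_{j=0}^d\binom kj .
\]
If $p\ge d+1$, then both $U$ and $U_1$ equal the right-hand side.
\end{enumerate}
\end{thm}

Letting $p\to\infty$ in (a) and $r\to\infty$ in (b) answers our question.

\begin{cor}
In the Gaussian model, fix $d\ge2$, $\gamma$, $k>q$, $s$ and $\delta\in(0,1)$. There is a radius that gives $U\le\delta$ for all $p$ if and only if $s\ge\sqrt{k+1}$.
\end{cor}

\textbf{Remark:} The number $c$ is the covariance between two scenarios in any one coordinate. The few scenarios that determine $\hat x$ can also determine which constraint is active there. If $c>0$, they can select a constraint about which all the other scenarios are overoptimistic. If $c\le0$, the selection leaves the others neutral or pessimistic. In particular, drawing more resamples at a fixed stretch eventually destroys the guarantee. Some upper limit on $\gamma$, such as the one implied by $k>q$, is necessary, since the stretch has no effect when $\gamma=1$.

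For $s=1$, part (a) says that the radius must exceed $\sqrt p/4$ unless $k$ is exponential in $p$. The next result applies to the algorithm of \cite{SK} itself.

\begin{thm}[Residual Bootstrap]\label{thm:res}
Use the residual bootstrap, and fix $d\ge2$, $k$, $\gamma$ and $s$.
\begin{enumerate}[(a)]
\item Let $F$ have a finite fourth moment and let $s<\sqrt{k+1}$, with $c$ as above. Along every sequence of designs with $p\to\infty$ and radii $r\le c\sigma\sqrt p/(4s)$, we have $U\to1$.
\item Let $F$ be uniform on $\{-1,1\}$, let $\ell=1$, and let $s$ be irrational and arbitrarily large. Along one-way layouts with $p\to\infty$ and $r\le\sqrt p/2$, we have $U\to1$.
\end{enumerate}
\end{thm}

Part (b) is the reason our positive results use Gaussian resamples: a discrete scenario can reveal the shared error exactly.

The programs behind Theorems \ref{thm:main}(a) and \ref{thm:res} are linear, use two variables, and are uncertain only in their right-hand sides. They have very many constraints, but the unstretched bootstrap also fails with only polynomially many in $k$.

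\begin{prop}[Number of Unstretched Resamples]\label{prop:m}
In the Gaussian model let $s=1$, $\ell=1$ and $r=0$. Fix $d\ge2$ and $\eta\in(0,1)$, and let $p\ge m\to\infty$. Then $U_m\to1$ if $k\le m^{1-\eta}$, and $U_m\to0$ if $k\ge m^{1+\eta}$.
\end{prop}

\section{Finite-Sample Safety under Unknown Noise, and Its Cost}
We now assume only a known tail scale, which we take as the unit of $y$.

\begin{assume}\label{as}
The noise satisfies $\E e^{t\ve_1}\le e^{t^2/2}$ for all $t\in\R$. In particular, $\sigma\le1$.
\end{assume}

The tail condition of \cite{SK} implies this after rescaling. Neither $\sigma$ nor the shape of $F$ needs to be known.

\begin{thm}[Safety for Every Design]\label{thm:sub}
Use the Gaussian bootstrap under Assumption \ref{as}.
\begin{enumerate}[(a)]
\item There is an absolute constant $C$ such that, for every design, $r\ge0$ and $\delta\in(0,1)$,
\[
k\ge C\big(q+\ln\delta^{-1}\big)\quad\text{and}\quad s^2\ge\max\big\{2k,\ C(k^2H)^{1/3}\big\}
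\quad\Longrightarrow\quad U\le\delta .
\]
\item Fix $d\ge2$, $k$, $\gamma$, and a law $F$ with $\E\ve_1^3\ne0$. Along one-way layouts with $H\to\infty$, if $s+r=o(H^{1/6})$, then $U\to1$.
\end{enumerate}
\end{thm}

For the scenario program, $O(d+\ln\delta^{-1})$ resamples therefore suffice for every design. With equal leverages and $p\le\sqrt n$, the stretch is $O(\sqrt k)$. Even for $p=n$ it grows only like $p^{1/6}$, whereas the radius of a confidence ellipsoid grows like $p^{1/2}$.

To measure conservatism, define for a unit vector $u$ the \emph{margin}
\[
M(u)=r+\max_{\lambda\in\Lambda}\ip{u}{\theta_\lambda-\hat\beta}.
\]
Problem \eqref{eq:dro} tightens the plug-in constraint $g_j(x,\hat\beta)\le0$ by $M(u)\|v_j(x)\|$, where $u$ is the direction of $v_j(x)$. For the Gaussian bootstrap, the law of $M=M(u)$ does not depend on $u$.

\begin{prop}[Cost of Safety]\label{prop:margin}
In the Gaussian model, $\E M\le r+s\sqrt{2\ln k}$. If $p\ge d+1$, then $U_1\ge P(M<\chi_d)$, where $\chi_d$ is an independent chi variable with $d$ degrees of freedom.
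\end{prop}

Thus any safe choice of $(k,s,\gamma,r)$ needs a margin of order at least $\sqrt d$, even for one constraint. At a fixed confidence level, Theorem \ref{thm:main}(c) covers any number of constraints with expected margin $O(\sqrt{d\ln d})$.

\section{A Numerical Illustration}
The example in \cite{SK} has $d=10$ and $k=30$. For $d=10$, the table gives the value in Theorem \ref{thm:main}(c) and the expected margin, which is $\sqrt{k+1}$ times the expected maximum of $k$ standard normal variables. The entries come from these formulas, without simulation.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
resamples $k$&30&40&50\\\hline
worst-case probability of an unsafe decision&$0.0494$&$1.1\times10^{-3}$&$1.2\times10^{-5}$\\
expected margin in standard errors&11.4&13.8&16.1\\\hline
\end{tabular}
\end{center}
Thirty stretched resamples give $95\%$ safety for all $p$ and $m$. Without the stretch, their worst-case failure probability tends to one as $p$ grows, at any fixed radius.

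Uniformity has a price. A $95\%$ confidence ellipsoid has radius $4.3$ for $p=10$, $11.2$ for $p=100$ and $32.8$ for $p=1000$, so it is less conservative for small $p$. A union bound is also less conservative unless $m$ is extremely large.

\section{Conclusions}
Bootstrap scenarios do not inherit the dimension-free guarantee of scenario optimization. In the Gaussian model they acquire it exactly when they are stretched enough to remove their positive correlation. Under skewed noise, third-order dependence remains and forces a stretch of order $H^{1/6}$. We have not determined the exact value of $U$ strictly above the threshold. Our counterexamples also use coefficients of very different magnitudes, and the worst case for well-scaled programs remains open.

\begin{thebibliography}{99}
\bibitem{BMNSY} R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT, 2018.
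\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. Geom. Funct. Anal. 17, 2008.
\bibitem{BCG} S. Bobkov, G. Chistyakov, F. G\"otze. R\'enyi divergence and the central limit theorem. Ann. Probab. 47, 2019.
\bibitem{Cal} G. Calafiore. Random convex programs. SIAM J. Optim. 20, 2010.
\bibitem{CG} M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim. 19, 2008.
\bibitem{Fre} D. Freedman. Bootstrapping regression models. Ann. Statist. 9, 1981.
\bibitem{Gar} S. Garatti, A. Falsone, L. Manieri, A. Car\`e, M. Campi, M. Prandini. Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.
\bibitem{KBW} A. Kuchibhotla, S. Balakrishnan, L. Wasserman. The HulC: confidence regions from convex hulls. J. R. Stat. Soc. B 86, 2024.
\bibitem{LL} H. Lam, F. Li. Parametric scenario optimization under limited data: a distributionally robust optimization view. arXiv:1904.11626.
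\bibitem{LPS} S. Liu, S. Panigrahi, J. Soloff. Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423.
\bibitem{ML} F. Micheli, J. Lygeros. Scenario-based stochastic MPC for systems with uncertain dynamics. arXiv:2207.12517.
\bibitem{EK} P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. Math. Program. 171, 2018.
\bibitem{NS} A. Nemirovski, A. Shapiro. Scenario approximations of chance constraints. In Probabilistic and Randomized Methods for Design under Uncertainty, Springer, 2006.
\bibitem{NDGW} A. Neufeld, A. Dharamshi, L. Gao, D. Witten. Data thinning for convolution-closed distributions. J. Mach. Learn. Res. 25, 2024.
\bibitem{RY} D. Rasines, G. A. Young. Splitting strategies for post-selection inference. Biometrika 110, 2023.
\bibitem{Ray} H. Raynaud. Sur l'enveloppe convexe des nuages de points al\'eatoires dans $\R^n$. J. Appl. Probab. 7, 1970.
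\bibitem{Sle} D. Slepian. The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J. 41, 1962.
\bibitem{Smo} R. Smolensky. Well-known bound for the VC-dimension made easy. Comput. Complexity 6, 1997.
\bibitem{SK} T. Summers, M. Kamgarpour. Distributionally robust bootstrap optimization. arXiv:2112.13932.
\bibitem{TSLY} R. Thind, Y. Sun, L. Liang, H. Yang. Selected-risk calibration for feasibility at returned decisions. arXiv:2611.10050.
\bibitem{Wen} J. Wendel. A problem in geometric probability. Math. Scand. 11, 1962.
\bibitem{XSY} S. Xue, Y. Sun, M. Yurochkin. Calibrated data-dependent constraints with exact satisfaction guarantees. arXiv:2301.06195.
\end{thebibliography}

\section*{Appendix}
We develop the tools for the lower bounds, then those for the upper bounds, and finally assemble the proofs. Write $Y_\lambda=\sum_i\lambda_iY_i$ and $Y_I=(Y_i)_{i\in I}$. Constraint $(j,\lambda)$ of \eqref{eq:dro} reads
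\begin{equation}\label{eq:con}
g_j(x,\beta)+\ip{v_j(x)}{Y_\lambda}+r\|v_j(x)\|\le0 .
\end{equation}

\subsection*{Unsafe programs}
The next three lemmas hold for any joint law of the $Y_i$. The first two store information about a scenario in the magnitude of one decision variable. That a low-dimensional output can encode its sample is a familiar idea in learning theory \cite{BMNSY}; here the encoding is forced by a linear program.

\begin{lem}\label{lem:list}
Let $d\ge2$, let $\phi_1,\dots,\phi_N$ be affine functions on $\R^p$, and let $w_1,\dots,w_N\in\R^p$. Put $A_j=\max_{\lambda\in\Lambda}\phi_j(Y_\lambda)$, and let $J$ be the largest index with $A_J>0$. Then
\[
U_{2N}\ge P\Big(J\text{ exists and }\min_i\ip{w_J}{Y_i}>r\|w_J\|\Big).
\]
\end{lem}
\begin{proof}
Unused variables can be added, so take $d=2$. For large $R$, let
\[
\pi_j(t)=(R^{2j-1}+R^{2j+1})\,t-R^{4j}.
\]
This increasing line meets the parabola $t^2$ at $R^{2j-1}$ and $R^{2j+1}$, and lies below it outside that interval. Consider minimizing $x_2$ over $[-R^{4N+4},R^{4N+4}]^2$ subject to
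\[
x_1\ge R^{2j}\big(\phi_j(\theta-\beta)-r\|\nabla\phi_j\|\big),\qquad
x_2\ge\pi_j(x_1)-\ip{w_j}{\theta-\beta},\qquad j=1,\dots,N.
\]
For large $R$, the point $(R^{2N+1},R^{4N+2})$ is feasible at $\theta=\beta$. In \eqref{eq:dro} the constraints become
\[
x_1\ge R^{2j}A_j,\qquad x_2\ge\pi_j(x_1)+B_j,\qquad\text{where } B_j=r\|w_j\|-\min_{\lambda\in\Lambda}\ip{w_j}{Y_\lambda}.
\]
The numbers $A_j$ and $B_j$ do not depend on $R$.

Fix an outcome in the stated event, so that $B_J<0$, and let $R$ be large. The first family reduces to $x_1\ge t:=R^{2J}A_J$, and $R^{2J-1}<t<R^{2J+1}$. We have $\pi_J(t)\sim A_JR^{4J+1}$, while $\pi_j(t)\le t^2=O(R^{4J})$ for $j\ne J$. Hence $\hat x=(t,\pi_J(t)+B_J)$, which lies in the box and violates the true constraint $x_2\ge\pi_J(x_1)$. Fatou's lemma as $R\to\infty$ completes the proof.
\end{proof}

\begin{lem}\label{lem:univ}
If $d\ge2$, then for every continuous $w:\R^p\to\R^p$,
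\[
U\ge P\big(\ip{w(Y_\lambda)}{Y_i}>r\|w(Y_\lambda)\|\ \text{ for all }\lambda\in\Lambda\text{ and all }i\big).
\]
\end{lem}
\begin{proof}
For $\eta>0$, let $G$ be a finite $\eta$-net of the ball of radius $1/\eta$, and let $T=\eta^2\mathbf Z\cap[-1,\eta^{-2}]$. List the pairs $(u,t)\in G\times T$ in order of nondecreasing $t$. Apply Lemma \ref{lem:list} with the vectors $w_{u,t}=w(u)$ and the affine functions
\[
\phi_{u,t}(z)=\|z\|^2-\|z-u\|^2-t.
\]
Fix an outcome in the stated event and put $D=\max_\lambda\|Y_\lambda\|^2$. For small $\eta$, some $u\in G$ is within $\eta$ of a maximizing $Y_\lambda$, and some $t\in T$ lies in $[D-2\eta^2,D-\eta^2)$. This pair has $A_{u,t}>0$. The last pair with $A_{u,t}>0$ therefore exists and has $t\ge D-2\eta^2$. For that pair, some $\lambda$ satisfies
\[
\|Y_\lambda-u\|^2<\|Y_\lambda\|^2-t\le2\eta^2 .
\]
Since $w$ is continuous and $\Lambda$ is finite, the outcome belongs to the event of Lemma \ref{lem:list} for all small $\eta$. Apply Fatou's lemma as $\eta\to0$.
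\end{proof}

\begin{lem}\label{lem:one}
Let $p\ge d+1$ and write $\tilde x=(x,1,0,\dots,0)\in\R^p$. Then
\[
U_1\ge P\Big(\max_{\lambda\in\Lambda}\ip{\tilde x}{Y_\lambda}+r\|\tilde x\|<0\ \text{ for some }x\in\R^d\Big).
\]
\end{lem}
\begin{proof}
Maximize $x_1$ over $[-R,R]^d$ with $g(x,\theta)=(x_1+R)/R^2+\ip{\tilde x}{\theta-\beta}$. The true feasible set is the face $x_1=-R$. A point $x$ as in the event is feasible for \eqref{eq:dro} and has $x_1>-R$ once $R$ is large, so $\hat x$ is then unsafe. Apply Fatou's lemma.
\end{proof}

\subsection*{Certificates of an unsafe decision}
We begin with the standard consequence of Helly's theorem that underlies scenario optimization.

\begin{lem}\label{lem:helly}
If finitely many closed convex subsets of $\mathcal X$ have a common point, then their least common point is the least point of $\mathcal X$ common to some subfamily of at most $d$ of them.
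\end{lem}
\begin{proof}
The points of $\mathcal X$ that strictly precede the least common point form a convex set $B$. Adding $B$ to the family makes the intersection empty. By Helly's theorem, some subfamily of at most $d+1$ sets has empty intersection, and it must include $B$.
\end{proof}

\begin{lem}\label{lem:cert}
Fix a program and let $k>q$. For each $I\subset\{1,\dots,k\}$ of size $q$, there is a unit vector $u_I$, depending only on $Y_I$, such that the unsafe event is contained in $\bigcup_I E_{I,\{1,\dots,k\}}$. Here, for $K\supset I$,
\[
E_{I,K}=\Big\{\sum_{i\in I}\ip{u_I}{Y_i}\le0\ \text{ and }\ \ip{u_I}{Y_i}<-r\ \text{ for all }i\in K\setminus I\Big\}.
\]
\end{lem}
\begin{proof}
Let $x_I$ be the least point of $\mathcal X$ satisfying all constraints $(j,\lambda)$ with $\lambda$ supported in $I$. If $x_I$ exists, violates a true constraint, and has $v_j(x_I)\ne0$ for the first violated $j$, let $u_I$ be the direction of $v_j(x_I)$. Otherwise let $u_I$ be a fixed unit vector.

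Suppose that $\hat x$ is unsafe, with first violated constraint $j$. By \eqref{eq:con}, $v_j(\hat x)\ne0$, and its direction $u$ satisfies $\ip u{Y_\lambda}<-r$ for all $\lambda\in\Lambda$. Uniform weights on any set of at least $\ell$ indices lie in the convex hull of $\Lambda$. The average of $\ip u{Y_i}$ over any such set is therefore below $-r$. In particular, at most $\ell-1$ indices have $\ip u{Y_i}\ge-r$.

Choose $I$ of size $q=d\ell+\ell-1$ that contains these indices and the supports of the at most $d$ constraints given by Lemma \ref{lem:helly}. Then $x_I=\hat x$ and $u_I=u$. Since $q\ge\ell$, the sum over $I$ is negative as well.
\end{proof}

Suppose now that $F=N(0,\sigma^2)$ and the bootstrap is Gaussian. The $p$ coordinates of $(Y_1,\dots,Y_k)$ are then independent, each with covariance matrix
\[
s^2I_k+c\,\mathbf 1\mathbf 1^T,\qquad c=\sigma^2-\frac{s^2-1}{k}.
\]
For $\sigma=1$ this is the $c$ of Theorem \ref{thm:main}. The matrix is positive definite because $s^2+ck=k\sigma^2+1$, so also $s^2+cq>0$. Given $Y_I$, the variables $\ip{u_I}{Y_i}$, $i\notin I$, are jointly Gaussian with common mean and covariance matrix
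\begin{equation}\label{eq:cond}
\frac{c}{s^2+cq}\sum_{i\in I}\ip{u_I}{Y_i}
\qquad\text{and}\qquad
s^2I_{k-q}+\frac{cs^2}{s^2+cq}\mathbf 1\mathbf 1^T .
\end{equation}

\begin{lem}\label{lem:slep}
In this setting, if $\sigma\le1$ and $s^2\ge k+1$, then $P(E_{I,K})\le Q(r/s)^{|K|-q}$.
\end{lem}
\begin{proof}
Here $c\le0$. When the first condition of $E_{I,K}$ holds, the mean in \eqref{eq:cond} is nonnegative. The variances are at most $s^2$, so each remaining condition has conditional probability at most $Q(r/s)$. The correlations are nonpositive. For such Gaussian variables, Slepian's inequality \cite{Sle} bounds the probability that all lie below given levels by the product of the marginal probabilities.
\end{proof}

\subsection*{Comparison with Gaussian noise}
We use the geometric Brascamp--Lieb inequality of Ball and Barthe (see \cite{BCCT}) in its Gaussian form. Let $P_l$ be orthogonal projections of a Euclidean space and $h_l>0$, with $\sum_lh_lP_l=I$. For a centered isotropic Gaussian vector $z$ and nonnegative functions $f_l$,
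\begin{equation}\label{eq:BL}
\E\prod_lf_l(P_lz)^{h_l}\le\prod_l\big(\E f_l(P_lz)\big)^{h_l}.
\end{equation}
The Hermite expansion in the next proof is a standard tool for $\chi^2$ divergences \cite{BCG}.

\begin{lem}\label{lem:chi}
Under Assumption \ref{as}, let $W\sim N(0,\tau^2I_p)$ be independent of $\xi$, with $\tau^2\ge2$. Let $L$ be the density of $\xi+W$ relative to $\nu=N(0,(\sigma^2+\tau^2)I_p)$. For an absolute constant $C_0$,
\[
\int L^2\,d\nu\le\exp(C_0H/\tau^6).
\]
\end{lem}
\begin{proof}
For fixed $\xi$, the density of $N(\xi,\tau^2I)$ relative to $\nu$ has $L^2(\nu)$ norm proportional to $\exp(\|\xi\|^2/(4\sigma^2+2\tau^2))$. Assumption \ref{as} gives $\E e^{\|\xi\|^2/4}<\infty$, so $L\in L^2(\nu)$.

Put $t=1/(\sigma^2+\tau^2)\le1/2$ and $Z=\sqrt t\,(\xi+W)$. Define the entire function $\psi(u)=e^{-\sigma^2u^2/2}\,\E e^{u\ve_1}$. For $z\in\mathbf C^p$, the generating function of the Hermite polynomials and the identity $\sum_l(X_l^Tz)^2=z^Tz$ give
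\[
\sum_\alpha\E\,\mathrm{He}_\alpha(Z)\,\frac{z^\alpha}{\alpha!}
=\E e^{z^TZ-z^Tz/2}=\prod_l\psi(\sqrt t\,X_l^Tz).
\]
Now let $z$ be standard complex Gaussian. Its monomials are orthogonal with $\E|z^\alpha|^2=\alpha!$, so Parseval's identity yields
\begin{equation}\label{eq:prod}
\int L^2d\nu=\sum_\alpha\frac{(\E\,\mathrm{He}_\alpha(Z))^2}{\alpha!}
=\E\prod_l|\psi(\sqrt t\,X_l^Tz)|^2
\le\prod_{l:\,h_l>0}\Big(\E|\psi(\sqrt{th_l}\,z_1)|^{2/h_l}\Big)^{h_l}.
\end{equation}
The last step is \eqref{eq:BL} on $\mathbf C^p=\R^{2p}$, with $P_l$ the projection onto $\mathbf CX_l$. The condition $\sum_lh_lP_l=I$ is exactly $X^TX=I$.

It remains to bound one factor. Assumption \ref{as} and $\sigma\le1$ give $|\psi(u)|\le e^{|u|^2/2}$. Since $\psi-1$ vanishes to third order at zero, the Schwarz lemma gives $|\psi(u)-1|\le3|u|^3$ for $|u|\le1$. On the disc $|u|\le1/12$, the function $\ln|\psi|$ is thus harmonic, with absolute value at most $6|u|^3\le|u|^2/2$.

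Fix $h\in(0,1]$, put $u=\sqrt{th}\,z_1$, and let $A=(2/h)\ln|\psi(u)|$ if $|u|\le1/12$ and $A=0$ otherwise. Rotation invariance and the mean value property give $\E A=0$. Moreover,
\[
|A|\le\min\big\{|z_1|^2/2,\ 12\,t^{3/2}h^{1/2}|z_1|^3\big\}.
\]
Using $e^A\le1+A+A^2e^{|A|}/2$ and the fact that $|z_1|^2$ is standard exponential, we obtain
\begin{align*}
\E|\psi(u)|^{2/h}
&\le\E e^A+\E\big[e^{|z_1|^2/2};\ |u|>1/12\big]\\
&\le1+72\,t^3h\,\E\big[|z_1|^6e^{|z_1|^2/2}\big]+2e^{-1/(288th)}
\le1+C_0t^3h .
\end{align*}
Hence \eqref{eq:prod} is at most $\exp(C_0t^3\sum_lh_l^2)$, and $t\le\tau^{-2}$.
\end{proof}

\subsection*{Proofs of the main results}
\noindent\textit{Proof of Theorem \ref{thm:main}.}
(a) Here $0<c\le1$. Write $4\ip{Y_i}{Y_{i'}}=\|Y_i+Y_{i'}\|^2-\|Y_i-Y_{i'}\|^2$. The two terms are multiples of $\chi_p^2$ variables, with multipliers summing to $4(s^2+c)\le8s^2$. Over all $i\le i'$ there are $k^2$ nonzero terms. Apply the bound
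\[
P(|\chi^2_p/p-1|>\eta)\le2e^{-p\eta^2/8},\qquad 0<\eta<1,
\]
to each, with $\eta=c/(4s^2)$. With the stated probability, every inner product is within $cp/2$ of its mean. Then $\ip{Y_i}{Y_{i'}}\ge cp/2$ and $\|Y_i\|<2s\sqrt p$ for all $i,i'$. It follows that $\ip{Y_\lambda}{Y_i}\ge cp/2>r\|Y_\lambda\|$ for all $\lambda$ and $i$. Lemma \ref{lem:univ} with $w(z)=z$ gives the lower bound.

For the converse, $\sum_{i\in I}Y_i\sim N(0,q(s^2+cq)I_p)$ and $P(\chi_p>2\sqrt p)\le e^{-p/2}$. Outside an event of probability $e^{-p/2}$, the mean in \eqref{eq:cond} is thus at least $-2c\sqrt{qp}/s$. The variances are at most $2s^2$. Using a single index outside $I$ gives $P(E_{I,\{1,\dots,k\}})\le Q(t)+e^{-p/2}$. Sum over $I$ and use Lemma \ref{lem:cert}.

(b) Combine Lemmas \ref{lem:cert} and \ref{lem:slep}, and sum over the $\binom kq$ sets $I$.

(c) Now $c=0$, so the $Y_i$ are independent and symmetric. Write $Y_i=\omega_iZ_i$, where the $Z_i$ have the same joint law as the $Y_i$ and $\omega$ is an independent uniform element of $\{-1,1\}^k$. Condition on the $Z_i$. Let $\mathcal U$ be the set of sign vectors that give an unsafe outcome, and let $x_\omega$ be the corresponding decisions.

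These decisions are distinct. If $x_\omega=x_{\omega'}$ with $\omega_i\ne\omega_i'$, this point would be feasible at both $\beta+Z_i$ and $\beta-Z_i$, and hence at $\beta$.

We count $\mathcal U$ by a dimension argument, in the style of the algebraic proof of the Sauer--Shelah lemma \cite{Smo}. By Lemma \ref{lem:helly}, $x_\omega$ is the least point feasible for some set $I_\omega$ of at most $d$ scenarios. Define
\[
p_\omega(\omega')=\prod_{i\in I_\omega}\frac{1+\omega_i\omega_i'}2 .
\]
Then $p_\omega(\omega)=1$. If $\omega'\in\mathcal U$ and $p_\omega(\omega')\ne0$, then $x_{\omega'}$ is feasible for those same scenarios, so it cannot precede $x_\omega$. When $\mathcal U$ is ordered by its decisions, the matrix $(p_\omega(\omega'))$ is therefore triangular with unit diagonal. The $p_\omega$ are thus linearly independent multilinear polynomials of degree at most $d$. This gives $|\mathcal U|\le\sum_{j\le d}\binom kj$ and proves the upper bound.

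If $p\ge d+1$, the $k$ hyperplanes $\{x:\ip{\tilde x}{Z_i}=0\}$ in $\R^d$ are almost surely in general position. They cut $\R^d$ into $\sum_{j\le d}\binom kj$ open cells, as in Wendel's argument \cite{Wen}. The event of Lemma \ref{lem:one} holds for exactly one sign vector per cell, which gives the matching lower bound on $U_1$.\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:res}.}
Let $\mu_4=\E\ve_1^4$, and let $\hat\sigma^2$ and $\hat\mu_4$ be the second and fourth empirical moments of the centered residuals. These residuals equal $B\ve$ for a fixed matrix with $\|B\|\le1$. Hence $\E\hat\mu_4\le3\mu_4$ and $\hat\sigma^2\le\|\ve\|^2/n=\sigma^2+o_P(1)$.

Since $XX^T$ is a projection of rank $p$, the variable $\|\xi\|^2$ has mean $p\sigma^2$ and variance $(\mu_4-\sigma^4)H+2\sigma^4(p-H)\le2\mu_4p$. Given the data, $\|\zeta_i\|^2$ likewise has mean $p\hat\sigma^2$ and variance at most $2\hat\mu_4p$. The conditional second moments of $\ip{\xi}{\zeta_i}$ and of $\ip{\zeta_i}{\zeta_{i'}}$, $i\ne i'$, are $\hat\sigma^2\|\xi\|^2$ and $p\hat\sigma^4$. Chebyshev's inequality and \eqref{eq:Y} give
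\begin{equation}\label{eq:gram}
\frac{\ip{Y_i}{Y_{i'}}}p=\sigma^2+\hat\sigma^2\Big(s^2\,1_{\{i=i'\}}-\frac{s^2-1}k\Big)+o_P(1).
\end{equation}

(a) By \eqref{eq:gram}, with probability tending to one, all inner products exceed $c\sigma^2p/2$ and all norms are below $2s\sigma\sqrt p$. Apply Lemma \ref{lem:univ} with $w(z)=z$.

(b) Put $\bar Y=\xi+\bar\zeta$, the average of the $Y_i$. Both $\bar Y$ and $\zeta_i-\bar\zeta$ have rational entries after multiplication by $\sqrt{n/p}$. Since $s$ is irrational, the value of $Y_i=\bar Y+s(\zeta_i-\bar\zeta)$ determines $\bar Y$. The $Y_i$ take finitely many values, so there is a continuous $w$ with $w(Y_i)=\bar Y$ for all $i$ and all outcomes. By \eqref{eq:gram}, both $\ip{\bar Y}{Y_i}/p$ and $\|\bar Y\|^2/p$ equal $1+\hat\sigma^2/k+o_P(1)$. Lemma \ref{lem:univ} applies again.\qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:m}.}
For the first claim, pass to a subsequence on which $k=m^{\kappa+o(1)}$ with $0\le\kappa<1$. Choose $\alpha>\tau>0$ with
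\[
\kappa<(\alpha-\tau)^2,\qquad \alpha^2<(1+\kappa)/2,
\]
and put $a=\sqrt{2\ln m}$. Any one coordinate of the scenario errors has the form $(G_0+G_i)_{i\le k}$ with $G_0,\dots,G_k$ iid standard normal. Let $A=\{G_0+\max_{i\ge1}G_i>2\alpha a\}$. Since $kQ(\alpha a)\to0$,
\[
P(A)\ge Q(\alpha a)\,P\big(\max_{i\ge1}G_i>\alpha a\big)=m^{\kappa-2\alpha^2+o(1)},
\]
so $mP(A)\to\infty$.

The convex region $\{z_0+z_1\ge2\alpha a,\ z_0\le(\alpha-\tau)a\}$ has squared distance $2(\alpha^2+\tau^2)a^2$ from the origin. Thus
\[
P\big(A,\ G_0\le(\alpha-\tau)a\big)\le k\,m^{-2\alpha^2-2\tau^2}=o(P(A)).
\]
By Harris's inequality, an increasing and a decreasing event of independent variables are negatively correlated. Therefore
\[
P\big(A,\ \min_{i\ge1}G_i\le-(\alpha-\tau)a\big)\le P(A)\,k\,Q((\alpha-\tau)a)=o(P(A)).
\]
Together these give $P(\min_{i\ge1}(G_0+G_i)>0\mid A)\to1$.

Apply Lemma \ref{lem:list} with $N=\lfloor m/2\rfloor$, $\phi_j(z)=z_j-2\alpha a$, and $w_j$ the $j$th coordinate vector. The coordinates are independent. Hence $J$ exists with probability tending to one, and coordinate $J$ has the law above conditioned on $A$. This proves $U_m\to1$.

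For the second claim, the vectors $v_j(x)$ lie in a fixed subspace of dimension $d+1$, with projection $P_j$. If $-P_j\xi$ lies in the convex hull of the $P_j\zeta_i$, then averaging \eqref{eq:con} shows that every feasible $x$ satisfies true constraint $j$. By exchangeability, this inclusion fails with probability $1/(k+1)$ times the expected number of vertices of the convex hull of $k+1$ standard Gaussian points in $\R^{d+1}$. That number is $O((\ln k)^{d/2})$ for fixed $d$ \cite{Ray}. Hence $U_m=O(m(\ln k)^{d/2}/k)\to0$.\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:sub}.}
(a) Put $k_0=\lfloor k/2\rfloor$, which exceeds $q$ when $C$ is large. For each $I$ of size $q$, choose $K\supset I$ of size $k_0$. The event $E_{I,K}$ contains $E_{I,\{1,\dots,k\}}$ and depends only on $Y_K$.

Let $\bar\zeta_K$ be the average of the $\zeta_i$ over $K$. The average of the $Y_i$ over $K$ is $\xi+W$, where $W=s\bar\zeta_K-(s-1)\bar\zeta$ is $N(0,\tau^2I_p)$ with
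\[
\tau^2=\frac{s^2}{k_0}-\frac{s^2-1}k\ge\frac{s^2}k\ge2 .
\]
The deviations from this average are $s(\zeta_i-\bar\zeta_K)$, $i\in K$. They are independent of $(\xi,W)$, and their law does not involve $F$. The density of $Y_K$ relative to its law under $N(0,\sigma^2)$ noise is therefore the function $L$ of Lemma \ref{lem:chi}, evaluated at the average. The Cauchy--Schwarz inequality and Lemmas \ref{lem:slep} and \ref{lem:chi} give
\[
P(E_{I,K})\le2^{-(k_0-q)/2}\exp\Big(\frac{C_0Hk^3}{2s^6}\Big).
\]
By Lemma \ref{lem:cert} and $s^6\ge C^3k^2H$,
\[
U\le(ek/q)^q\,2^{-(k_0-q)/2}\exp\big(C_0k/(2C^3)\big).
\]
We have $1\le q\le k/C$ and $(\ln2)/4>1/10$. For a large enough absolute constant $C$, the right-hand side is thus at most $e^{-k/10}\le\delta$.

(b) In the one-way layout, the $p$ coordinates of $(Y_1,\dots,Y_k)$ are iid. Each coordinate of $\xi$ has third moment $\mu_3\sqrt{p/n}$, where $\mu_3=\E\ve_1^3$, and has sixth moment bounded by an absolute constant. Let $V$ be the variance of a coordinate of $Y_\lambda$, which is the same for all $\lambda\in\Lambda$. Define $w(z)_j=\operatorname{sign}(\mu_3)(z_j^2-V)$. The Gaussian terms in \eqref{eq:Y} contribute nothing to third moments, so
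\[
\E\ip{w(Y_\lambda)}{Y_i}=|\mu_3|\sqrt{pH},\qquad
\operatorname{Var}\ip{w(Y_\lambda)}{Y_i}=O(ps^6),\qquad
\E\|w(Y_\lambda)\|^2=O(ps^4).
\]
By hypothesis $s^3+rs^2=o(\sqrt H)$, and the number of pairs $(\lambda,i)$ is fixed. The event of Lemma \ref{lem:univ} therefore has probability tending to one.\qed

\medskip
\noindent\textit{Proof of Proposition \ref{prop:margin}.}
Since $\bar\zeta$ has mean zero, $\E M\le r+s\,\E\max_i\ip u{\zeta_i}\le r+s\sqrt{2\ln k}$.

Let $\xi'$ be the projection of $\xi$ onto its first $d$ coordinates, and put $u=-\xi'/\|\xi'\|$. The $\zeta_i$ are rotation invariant and independent of $\xi$, so $M(u)$ has the law of $M$ and is independent of $\|\xi'\|\sim\chi_d$. For $x=t(u_1,\dots,u_d)$,
\[
\frac1t\Big(\max_{\lambda\in\Lambda}\ip{\tilde x}{Y_\lambda}+r\|\tilde x\|\Big)\longrightarrow M(u)-\|\xi'\|\qquad\text{as }t\to\infty .
\]
The event of Lemma \ref{lem:one} thus holds whenever $M(u)<\|\xi'\|$.\qed

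\end{document}
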